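# On Node-Private Graph Sparsification and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spectral sparsification of simple graphs under node-level differential privacy. The output is a sparse weighted graph that approximates the input Laplacian after an undisclosed relabeling of the vertices, up to a multiplicative distortion and a diagonal additive term of average entry $\lambda$. For graphs with degrees in $[\delta,\Delta]$, let $\lambda^\star=\min\{\sqrt\Delta,\Delta/\delta\}$. At constant privacy budget and for every fixed $\eta>0$, we give a polynomial-time, approximately private algorithm with constant distortion and $\lambda=\widetilde O(\Delta^\eta\lambda^\star)$. This is $\widetilde O(n^{1/2+\eta})$ for arbitrary graphs and $\widetilde O(\Delta^\eta)$ for regular graphs. Under pure privacy, an inefficient algorithm attains $\widetilde O(\lambda^\star)$, which is optimal up to logarithmic factors once $\lambda^\star$ exceeds a fixed power of $\log n$. For distortion $1+\varepsilon$ with small fixed $\varepsilon$, the optimal error over all graphs under approximate privacy is $n^{1-\Theta(\varepsilon^2)}$, and we attain a bound of this form in polynomial time.

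## 1 Introduction

In a social or communication network, each vertex is a person, and the data of that person is the whole list of incident edges. *Edge privacy* hides one entry of the list. *Node privacy* hides all of it, and is much harder to achieve.

Arora and Upadhyay [1] asked for one succinct private representation of a graph from which many problems can be solved, and proposed spectral sparsifiers for this role. Their algorithm is edge-private and has additive spectral error $\widetilde O(\sqrt n)$. For cuts, edge privacy is now well understood: a line of work [2, 6, 11, 12, 13] has led to the optimal additive error $\Theta(n\log n)$ at constant relative error [19].

Node privacy was set aside in [1, footnote 2] as incompatible with spectral sparsification. If the output must name the vertices, there is indeed an obstacle. An approximation of two disjoint cliques tells us which clique almost every vertex is in. However, eigenvalues, expansion and the cost of partitioning do not depend on names. We therefore ask whether an arbitrary graph can be sparsified under node privacy *up to a relabeling of its vertices*.

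We show that it can, and at what price. In the following summary the privacy budget is constant, degrees lie in $[\delta,\Delta]$, and the additive error is the average entry of a diagonal matrix (Definition 2).

1. We give a polynomial-time, approximately private algorithm with distortion $2^{O(1/\eta)}$ and additive error $\widetilde O(\Delta^\eta\min\{\sqrt\Delta,\Delta/\delta\})$. For arbitrary graphs this nearly recovers the $\sqrt n$ of [1], now under node privacy. For regular graphs the additive error on cuts is $\widetilde O(n\Delta^\eta)$.

2. Under pure privacy and constant distortion, we determine the optimal additive error up to logarithmic factors. It is $\min\{\sqrt\Delta,\Delta/\delta\}$, provided this exceeds a fixed power of $\log n$. The upper bound is not efficient.

3. Distortion close to one behaves differently. The optimal error for distortion $1+\varepsilon$ is $n^{1-\Theta(\varepsilon^2)}$. On sparse graphs, distortion below an absolute constant forces the trivial error $\Omega(\Delta)$.

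4. We prove a structural theorem that explains these results. Every graph of minimum degree $\delta$ is within a constant spectral factor of a block model with $O((n/\delta)\log^2n)$ blocks.

The closest earlier work is on node-private graphon estimation [7, 9], which also releases a block model up to relabeling. There the input is sampled from a graphon, and the efficient algorithm of [9] takes time $n^{\mathrm{poly}(k)}$ for $k$ blocks. Our inputs are worst-case, may have polylogarithmic degree, and may need nearly $n$ blocks. Other work on node privacy concerns individual statistics [16], degree-reducing projections [3, 15], or community recovery in random graphs [18]. We know of no earlier node-private algorithm with a guarantee for all cuts of a worst-case sparse graph. Our structural theorem is a constant-factor, sparse counterpart of weak regularity [14]. Unlike coarsening guarantees for a chosen eigenspace [20], it covers the whole quadratic form.

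## 2 Preliminaries and Notations

Inputs are simple graphs on $V=[n]$, with $n$ sufficiently large. We write $A$ for the adjacency matrix, $d_u$ for the degrees, $L_G$ or $L$ for the Laplacian, and $\Phi_G(S)$ for the weight of the cut $(S,V\setminus S)$.

**Definition 1** (Node privacy). Two graphs are *neighbors* if they differ only in edges incident to one vertex. An algorithm $\mathcal M$ is $(\alpha,\beta)$-node-private if $\Pr[\mathcal M(G)\in S]\le e^\alpha\Pr[\mathcal M(G')\in S]+\beta$ for all neighbors $G,G'$ and all events $S$. Privacy is *pure* if $\beta=0$.

**Notations.** An *embedding* $x$ assigns to each vertex a vector $x_u$ of norm at most one in a Euclidean space. For a symmetric matrix $N$, put $N(x)=\sum_{u,v}N_{uv}\langle x_u,x_v\rangle$. We write
$$N\sqsubseteq N'+E\quad\text{if}\quad N(x)\le N'(x)+E\ \text{ for every embedding }x.$$
By semidefinite duality, this holds exactly when $N\preceq N'+\Lambda$ for some diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le E$.

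For a partition $\mathcal P$ of $V$, let $e(U,U')=\sum_{u\in U,v\in U'}A_{uv}$. The *block model* of $\mathcal P$ gives weight $e(U,U')/(|U||U'|)$ to each pair $u\in U$, $v\in U'$. The letters $C$ and $c_0$ denote large and small absolute constants, and $\widetilde O$ hides powers of $\log n$. Throughout,
$$\lambda^\star=\min\{\sqrt\Delta,\ \Delta/\delta\},\qquad 0\le\delta\le\Delta\le n,\quad\Delta\ge1.$$

## 3 Node-Private Graph Sparsification

**Definition 2.** A weighted graph $H$ on $n$ vertices is a *$(\kappa,\lambda)$-approximation* of $G$ if there are a permutation $\pi$ of the vertices and a diagonal matrix $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le\lambda n$ such that
$$\kappa^{-1}L_G-\Lambda\ \preceq\ L_{\pi H}\ \preceq\ \kappa L_G+\Lambda .$$

The permutation is not released. A single permutation serves all vectors, so every cut is preserved up to a factor $\kappa$ and an additive $\lambda n$. The empty graph has $\lambda\le2\Delta$.

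The additive term of [1] corresponds to $\Lambda=\lambda I$. We bound only the average entry of $\Lambda$, because a node-private output cannot tell whether a graph is empty or has one vertex of degree $n-1$.

Edge-private algorithms do not solve this problem. Group privacy multiplies their error by $\Delta$, which makes it trivial. Clustering the graph first does not help either, unless the clustering is itself private. For instance, if each cluster is built around a vertex, rewiring that vertex moves a whole cluster.

### 3.1 A High-level Overview of Our Algorithm

We release a block model, which is described without vertex names by its block sizes and the edge weights between blocks. The work lies in finding a good partition. Let $P$ be the random walk matrix. A partition is good if, for every embedding $x$, the variance of $Px$ inside the classes is at most a constant times $L(x)$.

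**Finding a partition.** For one embedding this is a $k$-means problem. It has a cheap solution with about $n/\delta$ centers, since every vertex can join a sampled neighbor. To handle all embeddings, we play private $k$-means against a *tester* that proposes embeddings by online learning. The tester solves a semidefinite program with a log-determinant regularizer and reveals only Gaussian samples, an idea from [11, 12, 13, 19]. Our samples are far noisier than the signal at any one vertex, and so hide an entire row. Each vertex then recovers its own position by averaging over its neighbors, much as in [21]. These positions are never output.

**Reducing the error.** One game reduces the additive error by a small power of $\Delta$. To go further, a second game identifies the few vertices responsible for the remaining error, in the manner of filtering in robust statistics [10]. Only those vertices are clustered again. A constant number of repetitions suffices, and the same filter lets us release the weights between blocks.

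> **Algorithm 1** NODE-PRIVATE-SPARSIFY$(G,\delta,\Delta,\eta,(\alpha,\beta))$
>
> 1. **Test** privately that few vertices have large degree, and isolate them.
> 2. **Initialize** $\mathcal P=\{V\}$.
> 3. **Repeat** $O(1/\eta)$ times: find a set $Z$ of badly placed vertices (Lemma 17), remove it from the classes of $\mathcal P$, and partition it afresh (Lemma 18).
> 4. **Refine** $\mathcal P$ by noisy degree.
> 5. **Release** noisy class sizes and an approximation of the graph between classes (Lemma 19).
> 6. **Output** a spectral sparsifier of the block model they describe.

### 3.2 Main Results

In Theorems 3 and 4, $0<\alpha\le1$ and $n^{-10}\le\beta\le1/10$. Privacy holds for all input graphs. The degree bounds are public parameters needed only for accuracy.

**Theorem 3** (Node-private sparsification). *For every fixed $\eta\in(0,1)$ there is a polynomial-time $(\alpha,\beta)$-node-private algorithm with the following guarantee. If the degrees of $G$ lie in $[\delta,\Delta]$, then with probability $9/10$ it outputs a $(\kappa,\lambda)$-approximation of $G$ with $O(n)$ edges, where*
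$$\kappa=2^{O(1/\eta)},\qquad\lambda=O_\eta\!\left(\Delta^\eta\lambda^\star\,(\log n/\alpha)^{C}\right).$$

**Theorem 4** (Distortion close to one). *Let $\varepsilon\in(0,1)$ satisfy $n^{c_0\varepsilon^2}\ge\log n/\alpha$. There is a polynomial-time $(\alpha,\beta)$-node-private algorithm that, on every graph and with probability $9/10$, outputs a $(1+\varepsilon,\,n^{1-c_0\varepsilon^2})$-approximation with $O(n/\varepsilon^2)$ edges.*

Without privacy, the additive error disappears.

**Theorem 5** (Block models). *Every graph of minimum degree $\delta\ge1$ has a partition into $O((n/\delta)\log^2n)$ classes whose block model $\mathcal B$ satisfies $C^{-1}L_G\preceq L_{\mathcal B}\preceq CL_G$.*

The proofs are in Appendix B.

## 4 Applications of Theorems 3 and 4

| Result | Privacy | Distortion | Additive error $\lambda$ | Time |
|---|---|---|---|---|
| [1] | edge | $1+\varepsilon$ | $\widetilde O(\sqrt n)$ | polynomial |
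| [19], cuts only | edge | $1+\varepsilon$ | $O(n\log n)$ per cut | polynomial |
| Theorem 3 | node | $2^{O(1/\eta)}$ | $\widetilde O(\Delta^\eta\lambda^\star)$ | polynomial |
| Theorem 4 | node | $1+\varepsilon$ | $n^{1-\Omega(\varepsilon^2)}$ | polynomial |
| Theorem 8 | pure node | $O(1)$ | $\widetilde O(\lambda^\star)$ | inefficient |

*Table 1: Guarantees for constant $\alpha,\varepsilon,\eta$. The edge-private results keep vertex names. Ours hold up to relabeling.*

**Partitioning problems and eigenvalues.** One release serves the following quantities simultaneously, with no further loss of privacy. Let $\mu_1\le\dots\le\mu_n$ denote Laplacian eigenvalues.

**Corollary 6.** *Let $H$ be a $(\kappa,\lambda)$-approximation of $G$.*

1. *For every family $\mathcal F$ of embeddings closed under permuting vertices,*
$$\kappa^{-1}\inf_{\mathcal F}L_G-\lambda n\le\inf_{\mathcal F}L_H\le\kappa\inf_{\mathcal F}L_G+\lambda n,$$
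*and likewise for the supremum.*
2. *For $k\ge1$ and $i+k\le n$, we have $\mu_i(H)\le\kappa\mu_{i+k}(G)+\lambda n/k$ and $\mu_i(G)\le\kappa(\mu_{i+k}(H)+\lambda n/k)$.*

*Proof.* The first part holds because $\Lambda(x)\le\lambda n$. The second is Weyl's inequality, since at most $k$ entries of $\Lambda$ exceed $\lambda n/k$. ∎

The first part covers the values of minimum bisection, MAX-CUT, the smallest cut of each prescribed size, balanced $k$-way partitioning, and the usual semidefinite relaxations of the first two.

**Cut distance.** Put $\delta_\square(G,H)=\min_\pi\max_S|\Phi_G(S)-\Phi_{\pi H}(S)|/n^2$.

**Corollary 7.** *For $\alpha=1$ and $\beta=n^{-10}$, every graph can be released node-privately in polynomial time, with probability $9/10$, within cut distance $O(\sqrt{\log\log n/\log n})$. No node-private algorithm achieves $o(1/\sqrt{\log n})$.*

*Proof.* Apply Theorem 4 with $\varepsilon^2=C\log\log n/\log n$. For the lower bound, cut distance $\rho$ gives a $(1,O(\rho n))$-approximation by (2) below. Apply Theorem 10 with $\Delta=\lfloor n/32\rfloor$ and $\varepsilon$ a small multiple of $1/\sqrt{\log n}$. ∎

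## 5 Pure Privacy and Lower Bounds

**Theorem 8.** *For $0<\alpha\le1$ there is an $(\alpha,0)$-node-private algorithm that, on graphs with degrees in $[\delta,\Delta]$, outputs with probability $9/10$ an $(O(1),\,O(\lambda^\star\log^3n/\alpha))$-approximation with $O(n)$ edges.*

**Theorem 9** (The additive error is necessary). *Let $\kappa\ge1$ and $\lambda^\star\ge(\kappa\log n)^C$. Suppose a $(1,0)$-node-private algorithm outputs a $(\kappa,\lambda)$-approximation with probability $9/10$ on every graph with degrees in $[\delta,\Delta]$. Then $\lambda\ge\lambda^\star/(\kappa\log n)^C$.*

**Theorem 10** (The distortion is necessary). *Let $0<\varepsilon\le c_0$ and $C(\log n+\varepsilon^{-2})\le\Delta\le n^{1-C\varepsilon^2}/16$. Suppose an $(\ln n,1/10)$-node-private algorithm outputs a $(1+\varepsilon,\lambda)$-approximation with probability $9/10$ on every graph with degrees in $[\Delta/10,\Delta]$. Then $\lambda=\Omega(\varepsilon\Delta)$.*

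The largest permitted $\Delta$ shows that the exponent in Theorem 4 is optimal up to the constant multiplying $\varepsilon^2$. A small constant $\varepsilon$ shows that the distortion in Theorems 3 and 8 cannot be brought close to one. The proofs are in Appendix C.

## 6 Discussion

Once vertex names are dropped, sparsification is compatible with node privacy. For nearly regular graphs, the optimal behavior changes sharply with the distortion. The additive error is trivial below one absolute constant, if $C\log n\le\Delta\le\sqrt n/16$, and polylogarithmic above another.

Three questions remain. Theorem 9 concerns pure privacy, so we have not shown that Theorem 3 is nearly optimal among approximately private algorithms. We do not know how to attain Theorem 8 in polynomial time. Finally, we do not know the critical distortion at which the behavior changes.

---

# Supplementary Material

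## A Notation and Preliminaries

Fix a parameter $d\ge1$ and define
$$D_u=\max\{d_u,d\},\quad D=\operatorname{diag}(D_u),\quad M=D-A,\quad P=D^{-1}A,\quad E_0=\sum_u(D_u-d_u).$$
Write $D(U)=\sum_{u\in U}D_u$ and $\|x\|_D^2=\sum_uD_u\|x_u\|^2$. Then $L\preceq M\preceq2D$ and $M\sqsubseteq L+E_0$. The map $P$ sends embeddings to embeddings. It is self-adjoint for $\|\cdot\|_D$ with spectrum in $[-1,1]$, so
$$M(Px)\le M(x),\qquad\|x-Px\|_D^2\le2M(x),\qquad\|x\|_D^2-\|Px\|_D^2\le2M(x).\tag{1}$$

For a partition $\mathcal P$, let $\Pi$ replace each value by the $D$-weighted mean of its class. The *cost* of $\mathcal P$ is
$$K_{\mathcal P}(x)=\|(I-\Pi)Px\|_D^2=\sum_{U\in\mathcal P}\min_z\sum_{u\in U}D_u\|(Px)_u-z\|^2 .$$
The last expression also defines the cost of a partition of a subset of $V$. Refining a partition or deleting vertices from classes never increases the cost.

### A.1 Cited results

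We use the Laplace, Gaussian and exponential mechanisms, composition, and group privacy in their standard forms. We also use the following.

**(F1)** [23] Let $Z_i$ be independent positive semidefinite $n\times n$ matrices with $Z_i\preceq N/(C\log n)$ and $\sum\mathbb EZ_i\preceq N$. Then $\sum Z_i\preceq2N$ with probability $1-n^{-10}$.

**(F2)** [5] Every weighted graph on $N$ vertices has a $(1+\varepsilon)$-spectral sparsifier with $O(N/\varepsilon^2)$ edges, computable in polynomial time.

**(F3)** [8, Theorem 1.1] For $N$ points in a ball of constant radius in $\mathbb R^\ell$, a polynomial-time $(\alpha,\beta)$-private algorithm finds $k$ centers of $k$-means cost $O(\mathrm{OPT})+k\cdot\mathrm{poly}(\ell,\log N,\log(1/\beta))/\alpha$. Its failure probability is polynomially small in $N$.

**(F4)** [19, Theorem 1.1] Consider weighted graphs on $N$ vertices, adjacent when their weights have $\ell_1$ distance at most one. Let $\gamma\le1/4$, $\alpha\le1$, $\beta<1/10$ and the failure probability be at least inverse polynomial in $N$. A polynomial-time $(\alpha,\beta)$-private algorithm outputs a weighted graph that preserves every cut up to relative error $\gamma$ and additive error $O(N\log N/(\alpha\gamma))$.

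**(F5)** [4] For $1<p\le2$, the squared Schatten norm $\|\cdot\|_p^2$ is $\Omega(p-1)$-strongly convex with respect to $\|\cdot\|_p$.

Let $N$ be the difference of two Laplacians whose cuts differ by at most $E$. The parallelogram law gives $|N(s)|\le5E$ for $s\in\{0,\pm1\}^V$. Polarization gives $|s^\top Ns'|\le10E$ for sign vectors $s,s'$. By Grothendieck's inequality,
$$|N(x)|=O(E)\quad\text{for every embedding }x.\tag{2}$$

### A.2 Four lemmas

**Lemma 11** (Gaussians). *Suppose the eigenvalues $\mu_i$ of $\Sigma^{-1}\Sigma'$ satisfy $\sum(\mu_i-1)^2\le\rho^2\le1/4$. Then $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ are $(O(\rho\log(1/\beta)),\beta)$-indistinguishable for $\beta\le1/2$.*

*Proof.* Under $\mathcal N(0,\Sigma')$ the log-likelihood ratio is $\frac12\sum((\mu_i-1)\xi_i^2-\ln\mu_i)$, with independent standard normal $\xi_i$. Its mean is $O(\rho^2)$, and Bernstein's inequality bounds its tail. The other direction is symmetric. ∎

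**Lemma 12** (Truncation). *Let $L_1\sqsubseteq\kappa L_2+E$ for two Laplacians, and let $m_{uv}$ be the edge weights of $L_1$. For every embedding $y$ and every $\zeta>0$,*
$$\sum_{\{u,v\}}m_{uv}\min\{\|y_u-y_v\|^2,\zeta\}\le2\kappa L_2(y)+\zeta E.$$

*Proof.* The Gaussian kernel is positive semidefinite. Hence there are unit vectors with $\|\psi_u-\psi_v\|^2=2(1-e^{-t})$, where $t=\|y_u-y_v\|^2/\zeta$. This quantity lies between $\min\{t,1\}$ and $2t$. Apply the hypothesis to $\psi$. ∎

**Lemma 13** (From cost to block model). *Let $\theta>0$ and $E\ge E_0$. Suppose $K_{\mathcal P}\sqsubseteq\theta^2M+\theta^2E$, and $D_u$ varies by a factor at most $1+\min\{\theta,1\}$ in each class. Then, for some $\kappa=1+O(\theta+\theta^3)$, the block model $\mathcal B$ satisfies $L_{\mathcal B}\sqsubseteq\kappa L+O(\kappa E)$ and $L\sqsubseteq\kappa L_{\mathcal B}+O(\kappa E)$.*

*Proof.* Put $M'=D-\Pi^\top A\Pi$. This is a nonnegative diagonal matrix of trace $E_0$ plus the Laplacian with weights $D_uD_v\,e(U,U')/(D(U)D(U'))$. These weights are within a factor $(1+\min\{\theta,1\})^2$ of those of $\mathcal B$. It therefore suffices to compare $M'$ with $M$.

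Let $z=(I-\Pi)x$ and $m^2=M(x)+E$. By (1), $\|z\|_D\le(\sqrt2+\theta)m$. Since $z/2$ is an embedding, $K_{\mathcal P}(z)\le\theta^2(2\|z\|_D^2+4E)$. As $z$ is orthogonal to the range of $\Pi$,
$$|M'(x)-M(x)|=|2\langle z,Px\rangle_D-\langle z,Pz\rangle_D|\le\|z\|_D\Big(2\sqrt{K_{\mathcal P}(x)}+\sqrt{K_{\mathcal P}(z)}\Big)=O(\theta+\theta^3)\,m^2 .$$
This gives the first inequality, and the second for small $\theta$. For larger $\theta$, use $M(x)\le2M(\Pi x)+4\|z\|_D^2\le4M'(x)$. ∎

Let $\mathcal P$ have $q$ classes, some possibly empty. Its *quotient* $Q$ has two copies $(U,0),(U,1)$ of each class, with an edge of weight $e(U,U')/2$ between $(U,0)$ and $(U',1)$. The *blow-up* of a weighted graph on these $2q$ vertices spreads each edge uniformly over the ordered pairs of vertices in its two classes, discarding loops. The blow-up of $Q$ is the block model.

**Lemma 14** (Blow-ups). *If all classes are nonempty, an inequality $L_{Q_1}\sqsubseteq\kappa L_{Q_2}+E$ passes to the blow-ups. Suppose also that $G$ has maximum degree at most $\Delta$. Replacing the class sizes $s$ by positive integers $\tilde s$ with the same sum changes the form of the blow-up of $Q$, after a relabeling, by $O(\Delta\|s-\tilde s\|_1)$ on every embedding.*

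*Proof.* Given $x$, let $\bar x_U$ and $\sigma_U^2$ be its unweighted mean and variance on $U$. Map each copy $i$ of $U$ to $\hat x_i=(\bar x_U,\sigma_Ue_i)$, with orthonormal $e_i$. This is an embedding. For $i\ne i'$, we have $\|\hat x_i-\hat x_{i'}\|^2=\mathbb E\|x_u-x_{u'}\|^2$, with $u,u'$ independent and uniform in the two classes. This proves the first claim.

For the second, let each new class share $\min\{s_U,\tilde s_U\}$ vertices with the old one. The uniform distribution on a nonempty class moves by at most $|s_U-\tilde s_U|/s_U$ in total variation. The copies of $U$ have total degree at most $\Delta s_U$. ∎

## B Missing Proofs of Section 3

### B.1 Proof of Theorem 5

Theorem 5 follows from Lemma 13 and the next lemma with $d=\delta$, for which $E_0=0$. The proof uses leverage score sampling [22].

**Lemma 15.** *For $1\le d\le n$ there is a partition into $O((n/d)\log^2n)$ classes, with $D_u$ varying by a factor at most two in each, such that $K_{\mathcal P}\sqsubseteq CM+2E_0$.*

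*Proof.* For an edge $uw$, let $T_{uw}(x)=\|(Px)_u-(Px)_w\|^2$ and $\ell_{uw}=\operatorname{tr}(M^\dagger T_{uw})$. The forms $T_{uw}$ sum to $P^\top LP\preceq P^\top MP\preceq M$. In particular $T_{uw}\preceq\ell_{uw}M$. Put $T_w=\sum_{u\sim w}T_{uw}$ and $\ell_w=\sum_{u\sim w}\ell_{uw}$. Then
$$\sum_w\ell_w\le2\operatorname{tr}(M^\dagger P^\top MP)\le2\operatorname{tr}P^2\le2n/d .$$

Let $\rho=C\log n$. Make each $w$ a *center* independently with probability $p_w=\min\{1,\rho(\ell_w+1/d)\}$. With probability $9/10$ there are $O(\rho n/d)$ centers. By (F1), applied to the terms with $p_w<1$, we have $\sum_{w\text{ center}}T_w/p_w\preceq O(1)M$ with high probability.

Put the vertices with $d_u<d/2$ in one class, at cost at most $2E_0$. Among the others, make singletons of the at most $2\rho n/d$ vertices with $\ell_u>1/\rho$.

For each remaining $u$, at least half of its neighbors $w$ have $\ell_{uw}\le2\ell_u/d_u$. Let $m_u$ be the sum of $1/p_w$ over the centers among these neighbors. Every random term is at most $d/\rho$, so with high probability $m_u\ge d_u/4\ge D_u/8$ for all such $u$.

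Now assign $u$ to one of these centers $w(u)$, choosing $w$ with probability $1/(p_wm_u)$. The cost of these classes is at most $\sum_uD_uT_{u,w(u)}$. Its expectation is at most $8\sum_{w\text{ center}}T_w/p_w$, and each term is at most $(4/\rho)M$. By (F1) it is $O(1)M$ with high probability. Finally, refine by the dyadic scale of $D_u$. ∎

### B.2 Conventions for the private algorithm

Until Section B.7, inputs have maximum degree at most $\Delta$. The algorithm has a slack parameter $g$ with $C\log n/\alpha\le g\le n$, and we assume
$$g^c\sqrt\Delta\le d\le\Delta.$$
Exponents are absolute constants, fixed in this order.

- The numbers of rounds and the accuracies are explicit powers of $g$. The algorithm makes at most $g^a$ calls to basic mechanisms.
- Each call uses $\alpha'=g^{-a-2}$ and $\beta'=\beta g^{-a-2}$.
- The exponent $b$ below is chosen large in terms of these, and then $c$ in terms of $b$.

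Exponents hidden in $g^{O(1)}$ do not depend on $c$. Every accuracy claim holds with high probability, and we take a union bound over the calls.

Each value drawn by the algorithm is either *public* or *local* to a vertex. Local values are never output. Fix neighbors $G,G'$ differing at $v$. The *view* consists of all public values and all local values of vertices other than $v$, as in joint privacy [17].

A step is *private* if, for a fixed view so far and any two histories of $v$, the new part of the view has $(\alpha',\beta')$-indistinguishable laws under $G$ and $G'$. Averaging over the histories of $v$ preserves this. By composition, the entire view is $(g^{-2},\beta g^{-2})$-private.

We begin with two local releases. Their Gaussian noise is conditioned to lie within $O(\sqrt{\log n})$ standard deviations, at a cost in total variation much smaller than $\beta'$. The following bounds therefore hold always.

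**Degrees.** The vector $(D_u)_{u\ne v}$ has $\ell_2$ sensitivity $O(\sqrt\Delta)$. So we obtain local values with $|\tilde D_u-D_u|\le d/g$. The *degree class* of $u$ is $\lfloor g\ln\tilde D_u\rfloor$. Within one degree class, $D_u$ varies by a factor $1+O(1/g)$.

**Influences.** Let $h_w=\sum_uP_{uw}^2=\sum_{u\sim w}D_u^{-2}$. Given the view, the vector $(\sum_{u\sim w}\tilde D_u^{-2})_{w\ne v}$ changes only through the term $u=v$. Its $\ell_2$ sensitivity is thus $O(d^{-3/2})$, and we obtain local estimates $\hat h_w$ with error at most $1/d$. Put $\omega_w=4g^b(\hat h_w+2/d)$. Since $\sum_wh_w\le n/d$ and $h_w\le\Delta/d^2$,
$$\omega_w\ge g^b(h_w+1/d),\qquad\sum_w\omega_w=O(g^bn/d),\qquad\omega_{\max}=O(g^{b-2c}).\tag{3}$$

We also need one sensitivity bound. Fix an embedding $x$, and let $r_u$ be $(Px)_u$ or $((I-\Pi)Px)_u$, for partitions that agree outside $v$. Then
$$\sum_u|D_u-D_u'|+\sum_uD_u\|r_u-r_u'\|=O(\Delta).\tag{4}$$
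Indeed, the numbers $D_u$ and the vectors $D_u(Px)_u=(Ax)_u$ change by $O(\Delta)$ in total. So do their sums over classes. The bound follows because all ratios of these vectors to these numbers have norm at most one.

### B.3 A private tester

The tester works with embeddings of $V$ (*vertex mode*) or of a public set of $N\le2n$ indices (*quotient mode*). It is given a positive semidefinite form $\Psi$, a public budget $S$, and a family of *atoms*. An atom $e$ has a weight $m_e\ge0$ and a linear combination $r_e(x)$ of the vectors of $x$, of norm at most two on embeddings. Write $Bx=(\sqrt{m_e}\,r_e(x))_e$.

In each of $T\le g^{O(1)}$ rounds, the tester chooses a hidden embedding $x_t$ and draws *features* $F_i\in\mathbb R^\ell$, where $\ell=C\log n$. The caller then chooses an orthogonal projection $W_t$ on the space indexed by atoms. This defines $f_t(x)=\|W_tBx\|^2$.

We require that, for every embedding $x$ and two runs with the same view, three quantities change by $O(g\Delta)$: the number $\Psi(x)$, each number $f_t(x)$, and the matrix $\sum_em_er_e(x)r_e(x)^\top$ in trace norm. In vertex mode this will always follow from (4).

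**Lemma 16.** *Let $\nu\ge g^{-O(1)}$. Suppose $S\ge g^c\Delta n/d$ in vertex mode, or $S\ge g^c\Delta N$ in quotient mode. There is a polynomial-time tester, made of private steps, with the following properties.*

1. *In each round, a random linear map $J$ preserves within a factor two the squared norms of any $\mathrm{poly}(n)$ vectors fixed beforehand. In vertex mode the features are local, have norm at most three, and satisfy $\|F_u-J(Px_t)_u\|^2\le\nu$. In quotient mode they are public and satisfy $\|F_i-J(x_t)_i\|^2\le\nu$.*
2. *Always, $\|Bx_t\|^2=O(\sqrt T\,S)$.*
3. *For every embedding $x$ with $\|Bx\|^2\le S$,*
$$\frac1T\sum_t(f_t-\Psi)(x)\le\frac1T\sum_t(f_t-\Psi)(x_t)+O\!\left(\frac{S\log n}{\sqrt T}\right).$$

*Proof.* Let $\Omega=\operatorname{diag}(\omega_w)$ in vertex mode and $\Omega=g^bI$ in quotient mode. Put $\tau=g^b\Delta$, so that $\tau\operatorname{tr}\Omega\le S$. Put $p=1+1/\log n$, so that the trace norm and $\|\cdot\|_p$ agree up to a constant on matrices of rank at most $2n$.

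Identify embeddings with their Gram matrices $X\succeq0$, $X_{ii}\le1$. Let $\Sigma(X)=I+\Omega^{1/2}X\Omega^{1/2}$. The tester takes $X_t$ to maximize the concave function
$$\phi_t(X)=\sum_{i<t}f_i(X)-t\Psi(X)-\frac{\sqrt T}{S}\|BXB^\top\|_p^2+\tau\log\det\Sigma(X).$$
The last term makes $\phi_t$ strongly concave with inverse-polynomial modulus. The ellipsoid method therefore finds $X_t$ to any inverse-polynomial accuracy, and we suppress rounding errors. The tester publishes a matrix $Y$ with $\ell$ independent columns from $\mathcal N(0,\Sigma(X_t)/\ell)$.

*Property 2.* Let $z=\|BX_tB^\top\|_p$. From $\phi_t(X_t)\ge\phi_t(0)=0$ we get $\sqrt Tz^2/S\le O(Tz)+S$. Hence $z=O(\sqrt TS)$.

*Property 3.* This is the usual analysis of follow-the-regularized-leader. Let $V_t=\max(\phi_t+f_t)$. Let $V_0\le S$ be the maximum of the last two terms of $\phi_t$. Put $z=\|B(X-X_t)B^\top\|_p$. By (F5) and optimality,
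$$\phi_t(X)\le\phi_t(X_t)-\Omega\!\left(\frac{\sqrt T\,z^2}{S\log n}\right),\qquad f_t(X)\le f_t(X_t)+O(z).$$
Also $\phi_t(X_t)\le V_{t-1}-\Psi(X_t)$. Maximizing over $z$ gives
$$V_t\le V_{t-1}+(f_t-\Psi)(X_t)+O(S\log n/\sqrt T).$$
Sum over $t$, and use $V_T\ge\sum_t(f_t-\Psi)(x)-\sqrt TS$.

*Privacy of $Y$.* Let $X_t,X_t'$ be the maximizers in the two runs. The nonzero eigenvalues of $BXB^\top$ are those of $\sum m_er_er_e^\top$. By Property 2 and the sensitivity requirement, the first three terms of $\phi_t$ and $\phi_t'$ differ by $O(Tg\Delta)$ at both maximizers.

In vertex mode, $\Omega$ and $\Omega'$ differ only at $v$. The Schur complement of $\Sigma$ at $v$ lies in $[1,1+\omega_{\max}]$, so the last term differs by at most $\tau\omega_{\max}$. In quotient mode it does not differ, and we read $\omega_{\max}$ as zero. Using the optimality of $X_t'$ for $\phi_t'$,
$$\phi_t(X_t)-\phi_t(X_t')=O(Tg\Delta+\tau\omega_{\max}).$$
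By first-order optimality of $X_t$, the left side is at least $\tau\sum_i(\mu_i-1-\ln\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Sigma(X_t)^{-1}\Sigma(X_t')$. Hence $\sum(\mu_i-1)^2=O(Tg^{1-b}+\omega_{\max})$.

It remains to replace $\Omega$ by $\Omega'$. Write $\Sigma(X_t')=I+RR^\top$ with $R=\Omega^{1/2}x_t'$. The replacement changes one row of $R$ by at most $\sqrt{\omega_{\max}}$, and $\Sigma^{-1/2}R$ has operator norm at most one. So the relative Frobenius change in $\Sigma$ is $O(\sqrt{\omega_{\max}})$. Lemma 11, applied to both changes and all $\ell$ columns, shows that $Y$ is private for large $b$ and $c$.

*Features.* We may write $\Omega^{-1/2}Y=Jx_t+\Omega^{-1/2}\Xi$, where $J$ and $\Xi$ have independent $\mathcal N(0,1/\ell)$ entries. The claim about $J$ is the Johnson–Lindenstrauss lemma. In quotient mode, take $F=\Omega^{-1/2}Y$.

In vertex mode, first clip the rows of $Y$ to norm four. Clip $(P\Omega^{-1/2}Y)_u$ to norm two, add Gaussian noise of variance $\nu/(10\ell)$ per coordinate, and clip to norm three. The result is $F_u$. By (3), $\sum_wP_{uw}^2/\omega_w\le g^{-b}$. So with high probability no clipping occurs, and Property 1 holds.

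For privacy, consider $u\ne v$. The term $P_{uv}\omega_v^{-1/2}Y_v$, taken over all $u$, has $\ell_2$ norm at most $4\sqrt{h_v/\omega_v}\le4g^{-b/2}$ in either run. Once it is removed, the runs differ only in the normalization $D_u$. This affects at most $2\Delta$ vertices, each by $O(1/d)$ after clipping. The $\ell_2$ sensitivity is therefore $O(g^{-b/2}+\sqrt\Delta/d)$, and the added noise makes the step private. ∎

### B.4 Filtering

**Lemma 17.** *Let $g^{-O(1)}\le\gamma,\zeta\le1$, and let $S=2E$ be as in Lemma 16. Suppose that for every embedding $x$,*
$$\|Bx\|^2\le\Psi(x)+E,\qquad\sum_em_e\min\{\|r_e(x)\|^2,\zeta\}\le\Psi(x)+O(\gamma E).\tag{5}$$
*Suppose that in each round the caller marks every atom with $\|r_e(x_t)\|^2>\zeta$, and no atom with $\|r_e(x_t)\|^2<\zeta/100$, except for mistakes on atoms of total weight $\gamma E$. Run $T=\lceil(\log n/\gamma)^2\rceil$ rounds, and remove the atoms marked in at least half of them.*

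*Then the removed weight is at most $gE/(\gamma\zeta)$, and the remaining atoms satisfy $\sum m_e\|r_e(x)\|^2\le2\Psi(x)+O(\gamma E)$ for every embedding $x$.*

*Proof.* Let $W_t$ project onto the unmarked atoms. By Property 2, the marked weight in each round is $O(\sqrt TE/\zeta)$. This gives the first claim.

If $\|Bx\|^2>2E$, the first inequality of (5) already gives $\|Bx\|^2\le2\Psi(x)$. Otherwise Property 3 applies. The second inequality of (5) gives $(f_t-\Psi)(x_t)\le O(\gamma E)$ in every round. So the average of $f_t(x)$ is at most $\Psi(x)+O(\gamma E)$. Each remaining atom appears in more than half of the $f_t$. ∎

### B.5 Clustering a set of vertices

**Lemma 18.** *Let membership in $Z\subseteq V$ be a local value, with $D(Z)\le S$ and $S\ge g^c\Delta n/d$. Let $\gamma\ge g^{-O(1)}$ and $j\ge1$, and suppose $k=(\lceil2n\ln n/d\rceil+1)^j\le n$. Private steps produce local labels that partition $Z$ into $g^{O(1)}k$ classes, with*
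$$K_{\mathcal P}\sqsubseteq(C/j)\,M+O(\gamma S+E_0)+g^{O(1)}k\Delta .$$

*Proof.* **A good clustering exists for each embedding $x$.** We use Maurey's empirical method with shared samples. Take $j$ independent random orderings of $V$. With probability $d_u/D_u$, let $z_{ui}=x_w$, where $w$ is the first neighbor of $u$ in ordering $i$. Otherwise let $z_{ui}=0$. For fixed $u$ these vectors are independent with mean $(Px)_u$. By (1),
$$\mathbb E\sum_uD_u\Big\|(Px)_u-\frac1j\sum_iz_{ui}\Big\|^2\le\frac{\|x\|_D^2-\|Px\|_D^2}{j}\le\frac2jM(x).$$
Replace $z_{ui}$ by zero whenever $w$ is not among the first $\lceil2n\ln n/d\rceil$ positions. If $d_u\ge d/2$, this has probability at most $1/n$. Otherwise it has probability at most $d_u/D_u\le(D_u-d_u)/D_u$. The averages now take at most $k$ values. Hence some partition into $k$ classes has cost $O(M(x)/j+n+E_0)$ at $x$.

**The game.** Run the tester in vertex mode with atoms $u\in Z$, $m_u=D_u$ and $r_u=(Px)_u$. Take $\Psi=C'M/j$ for a large constant $C'$, $\nu=\gamma$, and $T=\lceil(\log n/\gamma)^2\rceil$.

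In round $t$, for each degree class, run (F3) with $k+1$ centers on the features of the vertices of $Z$ in that class. Pad each instance with copies of the origin to a fixed polynomial size, which makes the failure probability at most $n^{-10}$. Given the view, only the record of $v$ can change, so this is private. Each vertex joins its nearest center. This defines a partition $\mathcal P_t$ of $Z$ with averaging map $\Pi_t$, and we set $f_t=K_{\mathcal P_t}$.

The cost of a class is a nonnegative combination of squared pairwise distances. By Property 1, the costs of any partition in the features and in $Px_t$ agree up to a constant factor and an additive $O(\nu S)$. Hence
$$f_t(x_t)\le\Psi(x_t)+O(\gamma S+E_0)+g^{O(1)}k\Delta .$$
Every embedding has $\|Bx\|^2\le S$. By Property 3, the same bound holds for $\frac1T\sum_tf_t(x)$ at every embedding $x$.

**Rounding.** Each $u\in Z$ independently picks a uniform round $t(u)$. Its label is that round together with its class in that round. The resulting cost is at most
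$$\sum_{u\in Z}D_u\|((I-\Pi_{t(u)})Px)_u\|^2 .$$
This is a sum of independent rank-one forms with mean $\frac1T\sum_tf_t$. Rows of $P$ have squared norm at most $1/d$, so each form is at most $(4\Delta/d)I$. By (F1), the sum is at most twice its mean plus $O(\Delta\log n/d)I$. The last term has trace $O(k\Delta)$. ∎

### B.6 Releasing the quotient

Let local labels define a partition with $q\le n$ possible classes. Given the view, its quotient $Q$ has $\ell_1$ sensitivity $O(\Delta)$. So does the restriction of $Q$ to any public set of pairs. Suppose such a restriction has total weight at most $m$. Rescaling, (F4) and (2) release it with error
$$O(\gamma m)+g^{O(1)}q\Delta/\gamma\tag{6}$$
on every embedding. We pad with empty classes so that $q$ is at least a fixed power of $n$, as (F4) requires. In Theorem 3 this power depends on $\eta$, and the resulting constant is absorbed in $g$.

**Lemma 19.** *Let $1\le\kappa\le g$ and $E\ge g^{c+1}q\Delta$. Suppose a public graph $H$ satisfies $L_H\sqsubseteq\kappa L_Q+E$ and $L_Q\sqsubseteq\kappa L_H+E$. Private steps produce a public graph satisfying both inequalities with $5\kappa$ and $O(E/g)$.*

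*Proof.* We apply Lemma 17 twice in quotient mode. The atoms are pairs, with $r_{ii'}(x)=x_i-x_{i'}$. We take $\zeta=\gamma$ and $\nu=\zeta/10^4$, and mark a pair if $\|F_i-F_{i'}\|^2>\zeta/10$. By Property 1 the marks are correct. They are also public, so the sensitivity requirement holds. In both applications, Lemma 12 gives (5).

First filter the edges of $H$, with $\Psi=2\kappa L_Q$ and $\gamma=1/g$. This removes weight at most $g^3E$ and leaves a graph $H_1$ with
$$L_{H_1}\sqsubseteq4\kappa L_Q+O(E/g),\qquad L_Q\sqsubseteq\kappa L_{H_1}+g^5E.$$

Next filter the edges of $Q$, with $\Psi=2\kappa L_{H_1}$, error $g^5E$, and $\gamma=g^{-6}$. This splits $Q=Q_1+Q_2$ along a public set of pairs. Here $L_{Q_1}\sqsubseteq4\kappa L_{H_1}+O(E/g)$, and $Q_2$ has weight at most $g^{18}E$.

Finally release $\tilde Q_2$ by (6) with $\gamma=g^{-19}$, at error $O(E/g)$. The graph $H_1+\tilde Q_2$ has the required properties. ∎

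We release the class sizes with Laplace noise and take the nearest vector $\tilde s$, in $\ell_1$, of positive integers summing to $n$. Then $\|s-\tilde s\|_1\le g^{O(1)}q$. The output is a sparsifier (F2) of the blow-up of the released quotient, with classes of sizes $\tilde s$ laid out as consecutive intervals. It depends on public values only.

### B.7 Finishing the Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $g=\max\{\Delta^{\eta/c_*},\,C_\eta\log n/\alpha\}$, where $c_*$ is a large multiple of $c$. Let $d=\max\{\delta,g^c\sqrt\Delta\}$. If $d>\Delta$, the empty graph meets the claimed bound.

Put $\bar E_0=0$ if $d=\delta$, and $\bar E_0=nd$ otherwise. Under the degree promise, $E_0\le\bar E_0\le g^{2c}n\lambda^\star$. Also $\Delta/d\le\lambda^\star$. Define
$$E_*=g\bar E_0+g^{c+1}\Delta n/d .$$

**The partition.** We maintain $K_{\mathcal P}\sqsubseteq\kappa M+E$ with $1\le\kappa\le g$, starting from one class with $\kappa=1$ and $E=n\Delta$. While $E\ge E_*$, we perform the following stage.

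Take atoms $u\in V$, with $m_u=D_u$ and $r_u=((I-\Pi)Px)_u$. Take $\gamma=1/g$ and $\zeta=\gamma^3$. We first verify (5).

The form $\|(I-\Pi)x\|_D^2$ is the Laplacian with weights $D_uD_{u'}/D(U)$ inside each class $U$. By (1), it is at most $6\kappa L(x)+8E$ on embeddings. Put $y=Px$ and $t_u=\|y_u-y_{u'}\|$, where $u'$ is a $D$-weighted random member of the class of $u$. Lemma 12 and (1) give the first of the following bounds, and the second is the invariant:
$$\sum_uD_u\,\mathbb E\min\{t_u^2,\gamma\}\le24\kappa M(x)+16\gamma E,\qquad\sum_uD_u\,\mathbb Et_u^2\le2\kappa M(x)+2E.$$
Since $\|r_u\|\le\mathbb Et_u\le\mathbb E\min\{t_u,\sqrt\gamma\}+\mathbb Et_u^2/\sqrt\gamma$, we have
$$\min\{\|r_u\|^2,\zeta\}\le2\,\mathbb E\min\{t_u^2,\gamma\}+2\gamma\,\mathbb Et_u^2 .$$
Thus (5) holds with $\Psi=52\kappa M$.

To mark vertices, take $\nu=\zeta/10^4$. In each round, release $D(U)$ and $\sum_{u\in U}D_uF_u$ for all classes with Laplace noise. The $\ell_1$ sensitivity is $O(\Delta\sqrt\ell)$. The ratio estimates the mean feature to within $\sqrt\nu$, unless $D(U)\le g^{O(1)}\Delta$. There are at most $g^{O(1)}n/d$ classes, so these small ones have total weight at most $\gamma E$. A vertex is marked if its feature has squared distance more than $\zeta/10$ from the estimate. Marks are local, and by Property 1 they are correct outside the small classes.

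Lemma 17 now removes a set $Z$ with $D(Z)\le g^5E$. The remaining classes have cost at most $104\kappa M+O(E/g)$. Apply Lemma 18 to $Z$ with $j=1$, $S=g^5E$ and accuracy $g^{-6}$. The new classes have cost at most $CM+O(E/g)$.

A stage therefore replaces $(\kappa,E)$ by $(O(\kappa),E/\sqrt g)$ and adds $g^{O(1)}n/d$ classes. After $O(1/\eta)$ stages, $E<E_*$ and $\kappa=2^{O(1/\eta)}$, which is at most $g$ by the choice of $C_\eta$. Refine by degree class. By Lemma 13, the block model approximates $G$ with distortion $2^{O(1/\eta)}$ and total additive error $O_\eta(E_*)$.

**The release.** There are $q=g^{O(1)}n/d\le n$ classes, and we may assume $q\ge gn/\Delta\ge n^{\eta/c_*}$. Start from the empty graph with $E=2n\Delta$, and apply Lemma 19 until $E<g^{c+1}q\Delta$. This again takes $O(1/\eta)$ steps. By Lemma 14 and (F2), the output has distortion $2^{O(1/\eta)}$ and $\lambda\le g^{O(c)}\lambda^\star$. The choice of $c_*$ gives the stated bound.

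**Privacy on all graphs.** We use a test in the spirit of [15]. Let $k(G)$ be the least $k\ge0$ such that at most $k$ vertices have degree above $\Delta+k$. It changes by at most one between neighbors. Put $k_0=C\log n/\alpha$. If $k(G)+\mathrm{Lap}(2/\alpha)>k_0$, output the empty graph. Otherwise isolate all vertices of degree above $2\Delta$, and run the algorithm with degree bound $2\Delta$.

A graph of maximum degree at most $\Delta$ passes with high probability and is unchanged. A graph with $k(G)>2k_0$ passes with probability at most $\beta/4$.

If $k(G)\le2k_0$, then $G$ and any neighbor each have at most $2k_0+1$ vertices isolated. The two truncated graphs thus differ only at $O(k_0)$ vertices. Deleting and then restoring the edges of these vertices, one vertex at a time, joins them by $O(k_0)\le g$ neighbor steps through graphs of maximum degree at most $2\Delta$. Group privacy turns $(g^{-2},\beta g^{-2})$ into at most $(\alpha/2,\beta/2)$. Together with the test, this gives $(\alpha,\beta)$-privacy. ∎

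*Proof of Theorem 4.* Take $\Delta=n$, $g=n^{4c_0\varepsilon^2}$, $d=n/g$, and $j=\lceil C/\varepsilon^2\rceil$. Then $E_0\le n^2/g$ and $j=O(\log n)=O(g^{1/4})$. For small $c_0$, both $g^{c}$ and $k\le g^{3j}$ are at most $n^{1/10}$.

Apply Lemma 18 with $Z=V$, $S=n^2$ and $\gamma=1/g$, and refine by degree class. This gives at most $\sqrt n$ classes with $K_{\mathcal P}\sqsubseteq O(1/j)M+O(n^2/g)$. By Lemma 13, the block model has distortion $1+\varepsilon/3$ and total additive error $O(jn^2/g)$.

Pad to $\lceil\sqrt n\rceil$ classes and release the whole quotient by (6) with $\gamma=1/g$. Release the sizes as above, and sparsify with parameter $\varepsilon/3$. By Lemma 14, $\lambda=O(n/g^{3/4})\le n^{1-c_0\varepsilon^2}$. Every step is private, and no degree test is needed. ∎

## C Missing Proofs of Section 5

### C.1 Proof of Theorem 8

Let $d=\max\{\delta,\sqrt\Delta\}$ and $q=O((n/d)\log^2n)$. The candidates are the blow-ups with at most $q$ nonempty classes, described by their sizes and a quotient with $O(q)$ edges whose weights are powers of two in $[n^{-3},n^3]$. There are $e^{O(q\log n)}$ candidates.

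Apply Lemmas 15 and 13. Sparsify the quotient by (F2), round its weights, and drop those below $n^{-3}$. By Lemma 14, some candidate is a $(\kappa_0,O(E_0+1)/n)$-approximation of $G$, where $\kappa_0$ is an absolute constant.

Let $\mathrm{err}(G,H)$ be the least $E$ for which $H$ is a $(\kappa_0,E/n)$-approximation of $G$. Let $\mathrm{dist}$ count neighbor steps. Run the exponential mechanism with score
$$\min_{G'}\{\mathrm{dist}(G,G')+\mathrm{err}(G',H)/\Delta\},$$
where $G'$ ranges over graphs of maximum degree at most $\Delta$. The score has sensitivity one on all inputs. The selected candidate has score $O((E_0+1)/\Delta+q\log n/\alpha)$ with probability $9/10$.

Two graphs of maximum degree at most $\Delta$ at distance $k$ differ in at most $2k\Delta$ edges. Their forms thus differ by $O(k\Delta)$ on embeddings. Hence
$$\mathrm{err}(G,H)=O\big(E_0+n(\Delta/d)\log^3n/\alpha\big).$$
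Finally $\Delta/d=\lambda^\star$ and $E_0\le n\lambda^\star$. Sparsifying the result completes the proof. ∎

### C.2 Proof of Theorem 9

We build many gadgets that can be recognized without vertex names, and let a few vertices attach one secret bit to each gadget.

Put $d=\lceil\max\{\delta,\sqrt\Delta\}\rceil$ and $r=\Delta/d$, so that $\lambda^\star/2\le r\le d$. Put $\ell=2\lceil\log_2n\rceil$ and $h=C\kappa^2\ell^4$. We may assume $r\ge h^4$. Suppose for contradiction that $\lambda\le r/h^4$. Set
$$k_1=\lfloor r/h\rfloor,\quad k_0=\lfloor r/h^2\rfloor,\quad m_0=\lfloor r/(4\ell^2)\rfloor,\quad m=m_0\lfloor n/\Delta\rfloor .$$
Then $n/d\le16\ell^2m$.

**Construction.** Choose distinct sets $I_1,\dots,I_m\subseteq[\ell]$ of size $\ell/2$. For each $i\in I_a$, gadget $a$ has a clique made of $i$ *rows* of $d+1$ vertices. Any two rows in different cliques of one gadget are joined by a $k_1$-regular bipartite graph of *links*. The gadgets use at most $n/2$ vertices.

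Split the gadgets into batches of $m_0$, and give each batch $k_0$ *hubs*. There are at most $m/100$ hubs. Put the other vertices in isolated cliques of sizes between $d+1$ and $2d+2$.

For $\sigma\in\{0,1\}^m$, the graph $G_\sigma$ joins every gadget with $\sigma_a=1$ completely to the hubs of its batch. If each batch contains such a gadget, all degrees lie in $[\delta,\Delta]$. This holds for all but an $o(1)$ fraction of $\sigma$.

**Claim.** If $H$ is a $(\kappa,\lambda)$-approximation of both $G_\sigma$ and $G_{\sigma'}$, then $\sigma$ and $\sigma'$ differ in at most $m/10$ places.

Relabel the two graphs as $G,G'$ on the vertex set of $H$. Then $\Phi_{G'}\le\kappa^2\Phi_G+2\kappa\lambda n$. Averaging over random unions of parts, every partition satisfies
$$\#\{\text{cut edges of }G'\}\le\kappa^2\,\#\{\text{cut edges of }G\}+4\kappa\lambda n,\tag{7}$$
and the same holds with $G$ and $G'$ exchanged. We apply (7) to three kinds of partition.

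*Cliques.* Partition into the cliques of $G$, with hubs as singletons. This cuts $O(\ell^2k_1n)$ edges of $G$, and so $O(\kappa^2\ell^2k_1n)$ edges of $G'$. The symmetric statement holds too.

Call a clique $U'$ of $G'$ *matched* to a clique $U$ of $G$ if both $|U'\setminus U|$ and $|U\setminus U'|$ are at most $d/10$. Suppose $U'$ is unmatched, and let $U$ be the part meeting it most. If $|U'\setminus U|>d/10$, then $\Omega(d^2)$ edges inside $U'$ are cut. Otherwise $|U\setminus U'|>d/10$, and $\Omega(d^2)$ edges of $G$ leave $U'$. So at most $O(\kappa^2\ell^2k_1n/d^2)\le m/200$ cliques are unmatched.

*Gadgets.* Partition into the gadgets and isolated cliques of $G$, with hubs as singletons. This cuts at most $k_0n$ edges of $G$, and so $O(\kappa^2k_0n)$ edges of $G'$. Thus at most $m/200$ gadgets of $G'$ have $k_1d/2$ or more links cut.

Call gadget $a$ of $G'$ *good* if it has fewer cut links and all its cliques are matched. Between any two of its cliques, at least $0.8k_1d$ links have both ends in the matching cliques of $G$. These matching cliques are distinct, and they must therefore lie in one gadget $a'$ of $G$. Matched cliques have sizes that are multiples of $d+1$ and differ by less than $d+1$. So the sizes are equal, $I_a\subseteq I_{a'}$, and $a=a'$.

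*Bits.* Let $V_a$ be the vertex set of gadget $a$ in $G$. Partition into the sets $V_a$ with $\sigma_a=0$ and the rest. No edge of $G$ is cut, so at most $4\kappa\lambda n$ edges of $G'$ are.

Consider a good $a$ with $\sigma_a=0$ and $\sigma'_a=1$. In each batch, at most one $V_a$ contains more than half of that batch's hubs in $G'$. For every other such $a$, at least $k_0d/4$ hub edges of $G'$ leave $V_a$. The number of such $a$ is thus at most $m/m_0+16\kappa\lambda n/(k_0d)\le m/100$. Adding the gadgets that are not good, and exchanging $G$ and $G'$, proves the claim.

**Packing.** By the claim, each $H$ approximates at most $2^{m/2}$ of the graphs $G_\sigma$. All of them are within $m/100$ neighbor steps of $G_0$. By group privacy, the success probability for a uniform $\sigma$ is at most $e^{m/100}2^{-m/2}=o(1)$. This is a contradiction. ∎

### C.3 Proof of Theorem 10

The permutation carries at most $\ln n$ nats per vertex. We show that an approximation would carry more. The random-sign step resembles the lower bound in [19].

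Let $j=\lfloor(c_1/\varepsilon)^2\rfloor\ge1$ for a small constant $c_1$. Let $s=\lfloor\Delta/(4j)\rfloor$ and $q=\lfloor n/(2js)\rfloor\ge n/\Delta$. The right side of a bipartite graph has $j$ families, each of $q$ groups of $s$ vertices. Each of the other $n'\ge n/2$ vertices $u$ has a label $z_u\in[q]^j$ and is joined to group $z_{ui}$ of family $i$, for every $i$.

Call this graph $G_z$. Changing one label gives a neighbor. For uniform $z$, all degrees lie in $[\Delta/10,\Delta]$ with probability $1-o(1)$.

Suppose $\lambda\le c_1\varepsilon\Delta$, and that one graph approximates both $G_z$ and $G_{z'}$ with the identity permutation. Then their cuts differ by $O(\varepsilon n'js)$.

Let $t_u\le j$ be the Hamming distance between $z_u$ and $z'_u$. Put each right group on a random side of a cut, and put each left vertex on the side that maximizes the difference of the two cut values. By Khintchine's inequality, the expected difference is
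$$\Omega\Big(s\sum_u\sqrt{t_u}\Big)\ge\Omega\Big(s\sum_ut_u/\sqrt j\Big).$$
Hence $\sum_ut_u=O(\varepsilon\sqrt j)\,n'j\le n'j/10$.

Now let $z$ be uniform, let $H$ be the output, and let $\pi$ be a witnessing permutation when one exists. With probability at least $0.8$, the pair $(H,\pi)$ determines $z$ up to a tenth of its entries. Since $q\ge16$, Fano's inequality gives
$$I(z;H,\pi)\ge n'j(0.7\ln q-\ln2)-1\ge0.45\,n'j\ln q-1 .$$

For the upper bound, fix all labels except $z_u$. Let $p_{z_u}$ be the law of $H$, and let $\bar p$ be its average over $z_u$. Privacy gives $p_{z_u}(S)\le e^\alpha\bar p(S)+\beta$ for all events $S$. So the density $dp_{z_u}/d\bar p$ exceeds $2e^\alpha$ with $p_{z_u}$-probability at most $2\beta$. It never exceeds $q^j$. Therefore
$$I(z_u;H\mid z_{-u})\le\alpha+1+2\beta j\ln q .$$
The labels are independent, so $I(z;H)$ is at most the sum of these terms. With $\alpha=\ln n$ and $\beta=1/10$,
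$$I(z;H,\pi)\le n\ln n+n'(\ln n+1+0.2\,j\ln q).$$

The two bounds force $j\ln q\le13\ln n$. But $q\ge n^{C\varepsilon^2}$ gives $j\ln q\ge(Cc_1^2/2)\ln n$, which is a contradiction for large $C$. ∎
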